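# The Exact Bandwidth Cost of Unlabeled Data in Distributed Minimum Error Entropy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Unlabeled data allow gradient descent for the minimum error entropy (MEE) principle to run on more local machines. We determine their cost in the bandwidth $h$. Let $\kappa$ be the ratio of all examples to labeled examples, and let $T$ be the number of iterations. For the Gaussian window, we prove that the error caused by the bandwidth has exact worst-case order $(\kappa/h)^2$, where the earlier bound was $\kappa T^{5/2}(\kappa/h)^2$. For a target of regularity $r$, the smallest bandwidth giving the rate of kernel least squares has order $\max\{\kappa T^{r/2},T^{1/2-r}\}$, up to a logarithmic factor in the second term. The upper bounds extend to general windows, cover every $r>0$, and allow as few as one label per machine.

**Keywords:** minimum error entropy; semi-supervised learning; distributed method; gradient descent; bandwidth; lower bounds

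## 1. Introduction

The minimum error entropy (MEE) principle fits a predictor by making the distribution of its residuals as concentrated as possible [1]. Its resistance to outliers is controlled by a bandwidth $h$, since residual differences much larger than $h$ have little effect on the fit. A small bandwidth is therefore attractive. However, the general consistency theory for regression asks that $h$ grow with the sample size [2,3], and it is natural to ask how fast.

Let $\mathcal X$ be a compact metric space, $K$ a Mercer kernel on $\mathcal X^2$, and $\mathcal H_K$ its reproducing kernel Hilbert space. For a windowing function $G$, put $\psi(u)=-uG'(u^2)$ and $\psi_h(u)=h\psi(u/h)$. On a data set $D=\{(x_i,y_i)\}$, kernel gradient descent for MEE is
$$
f_{0,D}=0,\qquad f_{t+1,D}=f_{t,D}+\frac{\eta}{|D|^2}\sum_{i,j}\psi_h\big(y_i-y_j-f_{t,D}(x_i,x_j)\big)K_{(x_i,x_j)}. \tag{1}
$$
Each step visits all pairs, which motivates splitting the data among machines and averaging their outputs. Hu, Wu and Zhou [4] analyzed this method for labeled data. Wang and Hu [5] showed that unlabeled inputs permit more machines and rougher targets. Guo, Hu and Wu [6] treated a regularized counterpart. In [5], the sufficient bandwidth grows with the amount of unlabeled data, and it is not determined whether such growth is necessary.

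We study the algorithm of [5] without changing it, and make three contributions. First, we remove every power of the iteration number from the bandwidth error and lower its dependence on the unlabeled data. Second, we prove matching lower bounds. They show in particular that too many unlabeled inputs make the algorithm fail even without noise. Third, we enlarge the admissible number of machines and obtain a sharp trade-off between that number and the bandwidth. Table 1 collects the recurring symbols.

**Table 1.** Main notation.

| Notation | Meaning |
|---|---|
| $N$, $S$, $m$ | numbers of labeled examples, unlabeled examples and machines |
| $n=N/m$, $\nu=(N+S)/m$ | numbers of labels and of inputs on one machine |
| $\kappa=(N+S)/N=\nu/n$ | ratio of inputs to labels |
| $T$, $\tau=1+\log T$ | number of iterations and its logarithm |
| $\ell=\log(8(N+S)/\delta)$ | logarithmic factor at confidence $1-\delta$ |
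| $r$, $\beta$, $p$ | exponents of regularity, capacity and the window |

## 2. Algorithms and Main Results

The labeled examples are drawn from a measure $\rho$ on $\mathcal X\times[-M,M]$, and the unlabeled ones from its marginal $\rho_{\mathcal X}$, all independently. With $g_\rho(x)=\mathbb E[y\mid x]$, the target is $f_\rho(x,x')=g_\rho(x)-g_\rho(x')$. Errors are measured in $L^2=L^2(\rho_{\mathcal X}\times\rho_{\mathcal X})$.

Both samples are divided equally among $m\le N$ machines. Machine $l$ forms a set $\tilde D_l$ by multiplying each observed label by $\kappa$ and giving each unlabeled input the label zero, a device from [7,8]. The output is
$$
\bar f_T=\frac1m\sum_{l=1}^m f_{T,\tilde D_l}. \tag{2}
$$

We assume $\sup_zK(z,z)\le1$ and $0<\eta\le1$. As in [5], the window satisfies
$$
|\psi(u)-u|\le c_p|u|^{2p+1}\qquad(u\in\mathbb R) \tag{3}
$$
for some $p>0$. We call it *regular* if, in addition, $p\ge\frac12$, $\psi\in C^1[-1,1]$, and
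$$
|\psi''(u)|\le c_p|u|^{2p-1}\qquad(0<|u|\le1). \tag{4}
$$
The Gaussian window $G(u)=e^{-u}$ and the window $G(u)=1/(1+u)$ are regular with $p=1$.

Let $Lf=\iint f(x,x')K_{(x,x')}\,d\rho_{\mathcal X}(x)\,d\rho_{\mathcal X}(x')$. The regularity and capacity conditions are
$$
f_\rho=L^r\phi,\quad \phi\in L^2,\qquad \mathcal N(\lambda):=\operatorname{Tr}\big(L(L+\lambda I)^{-1}\big)\le C_0\lambda^{-\beta}\quad(\lambda>0), \tag{5}
$$
with $r>0$ and $0<\beta\le1$. The integer $T$ is chosen so that
$$
C_T^{-1}N\le T^{2r+\beta}\le C_TN \tag{6}
$$
for a fixed $C_T$. Thus $T^{-r}\asymp N^{-r/(2r+\beta)}$, the minimax benchmark of kernel regression [9]. Define
$$
\alpha=\max\Big\{1,\ 1+\beta(r-1),\ r-\frac{1-\beta}2\Big\},\qquad
\Gamma_\delta=\begin{cases}\log(8/\delta),&r+\beta\ge\frac12,\\ \delta^{-1/2},&r+\beta<\frac12.\end{cases}
$$
Note that $\alpha=1$ for $r\le1$.

**Theorem 1 (Main Result).** *Assume (3), (5) and (6), and let $0<\delta<1$. Put $\theta=(\kappa/h)^{2p}$ for a regular window and $\theta=\sqrt\kappa\,(\kappa/h)^{2p}$ otherwise. Suppose that*
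$$
m\le\frac{N+S}{C_1T^\alpha\ell^3} \tag{7}
$$
*and*
$$
h\ge C_1\tau^{2+1/p}\max\big\{\kappa,\ \sqrt T\,(T^{-r}+\theta)\big\}. \tag{8}
$$
*Then, with probability at least $1-\delta$,*
$$
\|\bar f_T-f_\rho\|_{L^2}\le C_2N^{-\frac r{2r+\beta}}\,\Gamma_\delta+C_2\begin{cases}(\kappa/h)^{2p},&\text{for a regular window},\\ \tau\sqrt\kappa\,(\kappa/h)^{2p},&\text{otherwise}.\end{cases} \tag{9}
$$
*The constants $C_1,C_2$ depend only on $r,\beta,p,c_p,\eta,M,C_0,C_T$ and $\|\phi\|_{L^2}$.*

**Corollary 1.** *Let the window be regular and assume (5)–(7). There is a constant $C_3$ such that, if*
$$
h\ge C_3\max\big\{\kappa\,T^{\frac r{2p}},\ \tau^4\,T^{\frac12-r}\big\}, \tag{10}
$$
*then $\|\bar f_T-f_\rho\|_{L^2}\le C_3N^{-r/(2r+\beta)}\Gamma_\delta$ with probability at least $1-\delta$.*

Indeed, (10) gives $\theta\le T^{-r}$ and then (8). The next theorem shows that both terms in (10) are needed.

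**Theorem 2.** *Let $G'(u)=-\exp(-u^p)$ with $p\ge\frac12$. This window is regular, and it is Gaussian for $p=1$. There are $c,C>0$, depending only on $p$ and $r$, with the following property. For any $N,S,m,T,h$, each bound below holds with probability at least $\frac12$ for some kernel and distribution satisfying (5) with $M=1$, $C_0=2$ and $\|\phi\|_{L^2}\le C$.*

*(i) If $\nu\ge C\log(2m)$, then*
$$\|\bar f_T-f_\rho\|_{L^2}\ge c\min\{1,(\kappa/h)^{2p}\}-CN^{-1/2}.$$
*One fixed problem works for all $N,S,m,T,h$. For $\kappa\ge12$, a fixed noise-free problem also works.*

*(ii) If $r<\frac12$, then $\|\bar f_T-f_\rho\|_{L^2}\ge c(1+Th)^{-2r/(3-2r)}$.*

*(iii) If $r\ge\frac12$, then $\|\bar f_T-f_\rho\|_{L^2}\ge c\,\nu^{-r}$.*

**Remark 1.** Assume (6) and (7), and let $N\to\infty$. By (i) and (ii), a uniform $O(T^{-r})$ guarantee with confidence above $\frac12$ forces
$$h\gtrsim\max\{\kappa T^{r/(2p)},T^{1/2-r}\}.$$
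Hence (10) is necessary up to the factor $\tau^4$ in its second term. It is necessary up to a constant when $r>p/(2p+1)$, which for the Gaussian window means $r>\frac13$.

**Remark 2.** Let $\frac12\le r\le1$. At a given bandwidth, the rate $T^{-r}$ is guaranteed exactly in the range
$$
mT\ \lesssim\ N+S\ \lesssim\ hNT^{-r/(2p)},
$$
apart from the factor $\ell^3$ on the left. Necessity follows from (iii) and then (i), and sufficiency from Corollary 1. Consequently, when $h\gtrsim T^{r/(2p)}$ and $S$ is chosen freely, the largest usable number of machines is $\min\{N,\,hNT^{-1-r/(2p)}\}$ up to logarithms.

**Remark 3.** Theorem 1 of Wang and Hu [5] assumes $r+\beta\ge\frac12$ and, up to constants, $N+S\ge T^{1+\beta}$ and
$$
m\le\min\big\{(N+S)^{1/2}T^{-(1+\beta)/2},\ (N+S)^{1/3}T^{(2r+\beta-2)/3}\big\}/\log^6N.
$$
Its bound is $\max\{T^{-r},\ \kappa T^{p+3/2}(\kappa/h)^{2p}\}\log^4(24/\delta)$. These hypotheses give $\nu\gtrsim(N+S)^{1/2}T^{(1+\beta)/2}\gtrsim T^{\alpha+\beta}$, so they imply (7) for fixed $\delta$ and large $N$. Likewise, (8) holds for large $N$ whenever their bandwidth term is at most one.

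For example, take the Gaussian window, $r=\frac12$ and $\beta=1$. The sufficient bandwidth falls from $\kappa^{3/2}N^{3/4}$ to $\kappa N^{1/8}$. Up to logarithms, the number of machines rises from at most $\sqrt\kappa$ to $\kappa\sqrt N$, subject to $m\le N$.

**Remark 4.** Meng, Mao and Guo [10] recently studied the pointwise analogue of (1), with $S=0$ and $r>\frac12$. They require a scale of order $T^{(r+p+1)/(2p)}$. Their high-probability bound for averaging allows about $T^{(2r+\beta-1)/2}$ machines. For $S=0$, our orders are $T^{r/(2p)}$ and $T^{2r+\beta-\alpha}$, and the latter also exceeds their limits in expectation. For $r\le1$, our exponent for $m$ agrees with the one that Lin and Cevher [11] obtained in expectation for least squares.

## 3. Proof of Main Result

The constants implied by $\lesssim$ depend only on the quantities listed in Theorem 1, and not on $C_1\ge1$. Condition (7) reads $\nu\ge C_1T^\alpha\ell^3$. It gives $\tau\le\ell$ and $T/n\le\kappa/\ell^3$.

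The output of a machine does not depend on the order of its examples. We may therefore generate its data as follows. Draw $(x_i,y_i)_{i\le\nu}$ independently from $\rho$, draw an independent uniform $n$-subset $J$ of $\{1,\dots,\nu\}$, and set
$$
\tilde y_i=\kappa y_i\mathbf 1_{\{i\in J\}}.
$$
Given the inputs, each $\tilde y_i$ then has mean $g_\rho(x_i)$. We omit the machine index and use a bar for averages over machines.

For $\nu\times\nu$ arrays, let $\|A\|_\nu^2=\nu^{-2}\sum_{i,j}A_{ij}^2$. Scalar functions, products and inequalities act entrywise. Define
$$
(Rf)_{ij}=f(x_i,x_j),\qquad R^*A=\nu^{-2}\sum_{i,j}A_{ij}K_{(x_i,x_j)},\qquad \hat L=R^*R,
$$
and put $(\nabla v)_{ij}=v_i-v_j$ and $F_{ij}=g_\rho(x_i)-g_\rho(x_j)$. Set
$$
\lambda=1/T,\qquad L_\lambda=L+\lambda I,\qquad \|f\|_\lambda^2=\|f\|_{L^2}^2+\lambda\|f\|_K^2,\qquad \Phi_z=L_\lambda^{-1/2}K_z,
$$
and write $\Phi_{ij}=\Phi_{(x_i,x_j)}$. Then $\|f\|_\infty\le\sqrt T\|f\|_\lambda$, $\|\Phi_z\|_K^2\le T$ and $\mathbb E\|\Phi_z\|_K^2=\mathcal N(\lambda)$. Partial fractions give
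$$
\sum_{k=0}^{t-1}\frac1{(k+1)(t-k)}\le\frac{2(1+\log t)}{t+1}. \tag{11}
$$

Write $\|Z\|_{(j)}=(\mathbb E\|Z\|^j)^{1/j}$. We use two known inequalities.

* Let $Z_k$ be Hilbert-valued martingale differences with $\|Z_k\|\le B$ and $\sum_k\mathbb E_{k-1}\|Z_k\|^2\le\sigma^2$. Pinelis [12, Theorem 4.1] bounds $\|\sum_k Z_k\|_{(j)}$, for $j\ge2$, by an absolute multiple of $\sqrt j\,\sigma+j\|\max_k\|Z_k\|\|_{(j)}$. Hence
$$
\Big\|\sum_kZ_k\Big\|_{(j)}\lesssim\sqrt j\,\sigma+j\min\{B,(\sigma^2B^{j-2})^{1/j}\}. \tag{12}
$$
* Let $Z_k$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|Z_k\|\le B$. Suppose that $\sum_k\mathbb EZ_k^2$ has norm at most $\sigma^2$ and trace at most $d\sigma^2$. Minsker's inequality [13] gives, for $u\ge\sigma+B$,
$$
\Pr\Big(\Big\|\sum_kZ_k\Big\|>u\Big)\le14(d+1)\exp\Big(-\frac{u^2/2}{\sigma^2+Bu/3}\Big). \tag{13}
$$

By Markov's inequality, $\|Z\|\le e\|Z\|_{(j)}$ outside an event of probability $e^{-j}$. We call this event *negligible* when $j=4\ell$. At most $8(N+S)^3$ negligible events are discarded below, and their total probability is less than $\delta/8$.

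### 3.1. Approximation Error

Let $Z:\mathcal X^2\to\mathcal H$ be Hilbert-valued, with $\sup\|Z\|\le B$ and $\mathbb E\|Z\|^2\le\sigma^2$. Let $\hat Z$ be the average of $\nu^{-2}\sum_{i,j}Z(x_i,x_j)$ over $m'$ machines. Replacing each double sum by its off-diagonal mean changes $\hat Z$ by at most $2B/\nu$. By Hoeffding's representation [14], the result is an average, over permutations, of means of $m'\lfloor\nu/2\rfloor$ independent copies of $Z$. Minkowski's inequality and (12) yield
$$
\|\hat Z-\mathbb EZ\|_{(j)}\lesssim\sigma\sqrt{j/(m'\nu)}+jB/\nu. \tag{14}
$$

For a sequence of arrays $A=(A_k)_{k\ge0}$, define
$$
\mathcal T_t(A)=\eta\sum_{k<t}(I-\eta\hat L)^{t-1-k}R^*A_k.
$$
A single array is identified with a constant sequence. We also put $|A|_-=\|\nu^{-2}\sum_{i,j}A_{ij}\Phi_{ij}\|_K$.

**Lemma 1.** *Outside negligible events, every machine satisfies*
$$
\|L_\lambda^{-1/2}(\hat L-L)L_\lambda^{-1/2}\|\le C\sqrt{T\ell/\nu}\le\tfrac12,\qquad \nu^{-2}\sum_{i,j}\|\Phi_{ij}\|_K^2\lesssim T^\beta. \tag{15}
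$$
*In that case $\|Rf\|_\nu\lesssim\|f\|_\lambda$, $|A|_-\lesssim\|A\|_\nu$, and for $t\le T$,*
$$
\|\mathcal T_t(A)\|_\lambda\le4\sum_{k<t}\frac{|A_k|_-}{t-k},\qquad \|\mathcal T_t(A)\|_\lambda\le4|A|_-\ \text{ if $A$ is constant}. \tag{16}
$$

**Proof.** The centered operator $\Phi_z\otimes\Phi_z-LL_\lambda^{-1}$ has norm at most $T$. Its second moment is dominated by $TLL_\lambda^{-1}$, whose norm is at most $T$ and whose trace is at most $T^2$. Integrate (13) with $d=T$ and use the representation that gave (14). The first quantity in (15) then has $\|\cdot\|_{(j)}$-norm
$$\lesssim\sqrt{T(j+\tau)/\nu}+T(j+\tau)/\nu.$$
Take $j=4\ell$ and $C_1$ large. The second part of (15) follows from (14) with $Z=\|\Phi_z\|_K^2$, $B=T$ and $\sigma^2=T\mathcal N(\lambda)$.

Now $\frac12L_\lambda\preceq\hat L+\lambda I\preceq\frac32L_\lambda$, which gives the two norm comparisons. With $Q_t(x)=\eta\sum_{k<t}(1-\eta x)^k$, it also reduces (16) to
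$$
\eta(x+\lambda)(1-\eta x)^k\le\frac2{k+1},\qquad(x+\lambda)Q_t(x)\le2.
$$
These hold for $0\le x\le1$, $k<T$ and $t\le T$. □

Following the least squares decomposition in [11], we compare the algorithm with the noise-free iterates $f_t^0=\mathcal T_t(F)$. Put $w_t=Rf_t^0-F$ and $\bar r=\min\{r,\frac12\}$.

**Lemma 2.** *With probability at least $1-\delta/2$, the inputs satisfy (15) and the following bounds. On every machine, for $0\le t\le T$,*
$$
\|w_t\|_\infty\lesssim(t+1)^{1/2-\bar r},\qquad\|w_t\|_\nu\lesssim(t+1)^{-\bar r}. \tag{17}
$$
*Moreover,*
$$
\|\bar f_T^0-f_\rho\|_{L^2}\lesssim T^{-r}\sqrt{\log(8/\delta)}. \tag{18}
$$

**Proof.** The case $t=0$ of (17) is immediate. For $t\ge1$, let $f$ be the projection of $f_\rho$ onto the eigenspaces of $L$ with eigenvalues at least $1/t$. By (5),
$$\|f-f_\rho\|_{L^2}\lesssim t^{-\bar r},\qquad \|f\|_K\lesssim t^{1/2-\bar r}.$$
Apply (14) to $Z=(f-f_\rho)^2$, with $B\lesssim t^{1-2\bar r}$ and $\sigma^2=B\,\mathbb EZ$. Since $t\ell\le\nu$, we get $\|Rf-F\|_\nu\lesssim t^{-\bar r}$ outside a negligible event. Next,
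$$
f_t^0-f=-(I-\eta\hat L)^tf+Q_t(\hat L)R^*(F-Rf).
$$
Spectral calculus gives $\|Q_t(\hat L)R^*\|\le\sqrt t$, $\|RQ_t(\hat L)R^*\|\le1$ and $\|R(I-\eta\hat L)^t\|\le(\eta t)^{-1/2}$. Therefore
$$\|f_t^0-f\|_K\lesssim t^{1/2-\bar r},\qquad\|R(f_t^0-f)\|_\nu\lesssim t^{-\bar r}.$$
This proves (17). Taking $t=T$ and using (15) proves (18) for $r\le\frac12$.

Now let $r>\frac12$, and identify $f_\rho$ with its representative in $\mathcal H_K$. By continuity, it is antisymmetric on $(\operatorname{supp}\rho_{\mathcal X})^2$, so it vanishes on the diagonal of that set. Thus $F=Rf_\rho$ almost surely. Write
$$
f_\rho-f_t^0=q_t+v_t,\qquad q_t=(I-\eta L)^tf_\rho.
$$
As in [5,15], we use two expansions, both obtained by subtracting the recursions:
$$
v_t=\eta\sum_{k<t}(I-\eta\hat L)^{t-1-k}(L-\hat L)q_k
=\eta\sum_{k<t}(I-\eta L)^{t-1-k}(L-\hat L)(q_k+v_k). \tag{19}
$$
We have $\|q_k\|_{L^2}\lesssim(k+1)^{-r}$ and $\|q_k\|_K\lesssim(k+1)^{1/2-r}$. For $k<T$, the function $Z(z)=q_k(z)\Phi_z$ therefore satisfies (14) with $\sigma\lesssim a_k$ and $B\lesssim\sqrt T a_k$, where
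$$
a_k=(k+1)^{-r}\min\{(k+1)T^\beta,T\}^{1/2}.
$$

Let $\Sigma=\sum_{k<T}a_k/(T-k)$. On $[1,T]$, the function $t^{1-r}\min\{tT^\beta,T\}^{1/2}$ is largest at one of $1$, $T^{1-\beta}$ and $T$, and its maximum is $T^{\alpha-r+1/2}$. Also, $a_k\le T^{\beta/2}(k+1)^{1/2-r}$. By (11), these two facts give
$$
\Sigma\lesssim\min\{\tau T^{\alpha-r-1/2},\ T^{\beta/2}\}. \tag{20}
$$

Outside negligible events, (14) gives $\|L_\lambda^{-1/2}(L-\hat L)q_k\|_K\lesssim a_k\sqrt{\ell/\nu}$. The first expansion in (19), with the spectral bound used for (16), then yields
$$
\|v_t\|_\lambda\lesssim\sqrt{\ell/\nu}\sum_{k<t}\frac{a_k}{t-k}.
$$
Use the second expansion at time $T$. By (15), (11) and (20), the part containing the $v_k$ has $\|\cdot\|_\lambda$-norm
$$
\lesssim\frac{\ell\sqrt T}{\nu}\sum_{k<t<T}\frac{a_k}{(T-t)(t-k)}\lesssim\frac{\ell\tau\sqrt T}{\nu}\,\Sigma\lesssim\frac{\ell^3T^{\alpha-r}}\nu\le T^{-r}.
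$$
Average the part containing the $q_k$ over machines, and apply (14) with $m'=m$ and $j=\log(8/\delta)$. Its $\|\cdot\|_{(j)}$-norm is
$$
\lesssim\Sigma\big(\sqrt{j/N}+j\sqrt T/\nu\big)\lesssim\sqrt j\,T^{-r}.
$$
Markov's inequality costs a further probability $\delta/8$. Since $\|q_T\|_{L^2}\lesssim T^{-r}$, (18) follows. □

### 3.2. Sample Error

From now on, the inputs are fixed in the event of Lemma 2, and expectations are conditional on them. Put $P=2p+1$.

For a nonregular window, let $\chi(u)=\psi_h(u)-u$. For a regular window, use this definition only on $|u|\le\gamma h$, where
$$\gamma=(c_0/\tau)^{1/(2p)},$$
and continue $\chi$ affinely as a $C^1$ function. The constant $c_0\le1$ is chosen in Appendix A, before $C_1$, and implied constants do not depend on it. In both cases,
$$
|\chi(u)|\lesssim h^{-2p}|u|^P. \tag{21}
$$
For a regular window, (4) also gives
$$
|\chi'(u)|\lesssim\min\{c_0/\tau,\ |u/h|^{2p}\},\qquad|\chi'(u)-\chi'(u')|\lesssim|u-u'|/h. \tag{22}
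$$

We analyze the iteration
$$
f_0=0,\qquad f_{t+1}=f_t+\eta R^*\big(u_t+\chi(u_t)\big),\qquad u_t=\nabla\tilde y-Rf_t, \tag{23}
$$
and check at the end that it agrees with (1). There are two cases.

* **Case I:** the window is nonregular, or $\kappa<2$. Let $\mathbb M$ be the identity.
* **Case II:** the window is regular and $\kappa\ge2$. Let $\mathbb M$ be the expectation.

Define
$$
\zeta=\nabla\tilde y-F,\qquad d_t=\mathcal T_t\big((\mathbb M\chi(u_k))_k\big),\qquad\xi_t=f_t-f_t^0-d_t.
$$
Then $\xi_t=\mathcal T_t(\zeta)$ in Case I. In Case II, $\xi_t=f_t-\mathbb Ef_t$ and $d_t$ is deterministic. In both cases,
$$
u_t=\zeta-R\xi_t-w_t-Rd_t. \tag{24}
$$
Taking the expectation before the norm in Case II saves a factor $\sqrt\kappa$. It requires pointwise control of the fluctuations of the nonlinear iteration. This is supplied by the next lemma, proved in Appendix A.

**Lemma 3.** *With conditional probability at least $1-\delta/2$, we have $\|\bar\xi_T\|_{L^2}\lesssim T^{-r}\Gamma_\delta$ and, on every machine and for every $t\le T$,*
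$$
\|R\xi_t\|_\infty\lesssim\kappa/\tau,\qquad h^{-2p}\big\|\mathbb M|\zeta|^P\big\|_\nu\lesssim\theta,\qquad h^{-2p}\big\|\mathbb M|R\xi_t|^P\big\|_\nu\lesssim\theta. \tag{25}
$$
*For a regular window, the last bound improves to $\theta\tau^{-P}$.*

It remains to control $d_t$, which also appears in its own forcing term.

**Lemma 4.** *Let $\varepsilon=T^{-r}+\theta$. On the event of Lemma 3, $\max_{t\le T}\|d_t\|_\lambda\lesssim T^{-r}+\tau\theta$, and*
$$
h^{-2p}\sum_{k<T}\frac{\big\||w_k|^P\big\|_\nu+\big\||Rd_k|^P\big\|_\nu}{T-k}\lesssim\tau^{-2p}\varepsilon. \tag{26}
$$

**Proof.** Condition (8) implies
$$
(\sqrt T\varepsilon/h)^{2p}\le C_1^{-2p}\tau^{-4p-2}. \tag{27}
$$
Put $\mu=p-P\bar r\ge-\frac12$. By (17), $\||w_k|^P\|_\nu\lesssim(k+1)^\mu$. Hence (11) gives
$$
\Omega_t:=h^{-2p}\sum_{k<t}\frac{\||w_k|^P\|_\nu}{t-k}\lesssim h^{-2p}t^\mu(1+\log t).
$$
If $\mu<0$, then $\Omega_t\lesssim\theta$ and $\Omega_T\lesssim\tau^{-2p}\theta$, because $h^{-2p}\le\theta$. If $\mu\ge0$, then $r<\frac12$ and $h^{-2p}T^\mu=(T^{1/2-r}/h)^{2p}T^{-r}$. In that case, (27) gives $\Omega_t\lesssim\tau^{-2p}T^{-r}$ for all $t\le T$.

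We also have
$$
h^{-2p}\big\||Rd_k|^P\big\|_\nu\lesssim\big(\sqrt T\|d_k\|_\lambda/h\big)^{2p}\|d_k\|_\lambda. \tag{28}
$$
Combining (16), (21), (24) and (25), we obtain a constant $C$ such that
$$
\|d_t\|_\lambda\le C(T^{-r}+\tau\theta)+C\tau\max_{k<t}\big(\sqrt T\|d_k\|_\lambda/h\big)^{2p}\|d_k\|_\lambda.
$$
Start from $d_0=0$, and suppose that $\|d_k\|_\lambda\le2C(T^{-r}+\tau\theta)$ for all $k<t$. By (27),
$$(\sqrt T\|d_k\|_\lambda/h)^{2p}\le(2C/C_1)^{2p}\tau^{-2p-2}.$$
For large $C_1$, the assumed bound therefore holds at time $t$ as well, which closes the induction. The right side of (28) is then $\lesssim\tau^{-2p-1}\varepsilon$. Summing it and adding $\Omega_T$ proves (26). □

**Proof of Theorem 1.** The events of Lemmas 2 and 3 occur together with probability at least $1-\delta$. For a nonregular window, (23) is the original algorithm. Then (9) follows from Lemmas 2–4 and $f_T=f_T^0+\xi_T+d_T$.

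Let the window be regular. By (24), (17), Lemmas 3 and 4, and (8),
$$
\|u_t\|_\infty\lesssim\kappa+\tau\sqrt T\varepsilon\lesssim C_1^{-1}\tau^{-1-1/p}h.
$$
For large $C_1$, this is at most $\gamma h$. By induction on $t$, (23) coincides with (1) up to time $T$.

We finally remove the factor $\tau$ from the bound on $d_T$. For real $a,b$, (22) gives
$$
|\chi(a-b)-\chi(a)|\lesssim h^{-2p}\big(|a|^{2p}|b|+|b|^P\big)\lesssim h^{-2p}\big(\tau^{-1}|a|^P+\tau^{2p}|b|^P\big).
$$
The second inequality follows by separating the cases $|b|\le|a|/\tau$ and $|b|>|a|/\tau$. Apply this to (24) with $a=\zeta_{ij}$. Lemma 3 yields
$$
\|\mathbb M\chi(u_k)-\mathbb M\chi(\zeta)\|_\nu\lesssim\frac\theta\tau+\tau^{2p}h^{-2p}\Big(\big\||w_k|^P\big\|_\nu+\big\||Rd_k|^P\big\|_\nu\Big).
$$
By (26) and the first bound in (16), these differences contribute $O(\varepsilon)$ to $\|d_T\|_\lambda$. The remaining array $\mathbb M\chi(\zeta)$ is constant in time and has norm $O(\theta)$. By the second bound in (16), it contributes $O(\theta)$. Thus $\|d_T\|_\lambda\lesssim T^{-r}+\theta$ on every machine, and (9) follows. □

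## 4. Examples and Conclusions

Three examples on finite input spaces establish the lower bounds.

**Proof of Theorem 2.** All kernels below have rank at most two, so $\mathcal N(\lambda)\le2/(1+\lambda)\le2\lambda^{-\beta}$.

For (i) and (iii), take $\mathcal X=\{0,1\}$ with $\rho_{\mathcal X}(1)=\pi$. Let $\varphi(x,x')=x-x'$ and $K=\varphi\otimes\varphi$. The nonzero eigenvalue of $L$ is $\|\varphi\|_{L^2}^2=2\pi(1-\pi)$. Let $y=0$ at $x=0$, and let $y\in\{0,A\}$ at $x=1$.

On one machine, let $\hat\pi$ be the fraction of inputs equal to $1$, and let $\omega$ be the fraction of those inputs with $\tilde y_i\ne0$. The iterates are $a_t\varphi$, where
$$
a_{t+1}=a_t+\eta'\big[\omega W(\kappa A-a_t)(\kappa A-a_t)-(1-\omega)W(a_t)a_t\big]. \tag{29}
$$
Here $W(u)=\exp(-|u/h|^{2p})$ and $\eta'=2\eta\hat\pi(1-\hat\pi)\le\frac12$. The right side is a convex combination of $a_t$, $\kappa A$ and $0$, so $0\le a_t\le\kappa A$.

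*(i)* Take $\pi=\frac12$, $A=1$ and $\Pr(y=1\mid x=1)=b=\frac1{24}$. Then $f_\rho=b\varphi$. If $\nu\ge C\log(2m)$, Hoeffding's inequality shows that, with probability at least $\frac34$, every machine has $\hat\pi\ge\frac13$ and at most $\nu/12$ nonzero labels. On this event, $\omega\le\frac14$. For $\kappa\ge12$ the same holds with $b=1$, which is the noise-free case.

For $0\le a\le\kappa/4$, we have $W(\kappa-a)\le\varrho W(a)$, where
$$\varrho=\exp\big(-(3^{2p}-1)(\kappa/(4h))^{2p}\big).$$
Put
$$
a^*=\frac{\kappa\omega\varrho}{1-\omega+\omega\varrho}\le\kappa\omega\Big(1-\tfrac34(1-\varrho)\Big)\le\frac\kappa4.
$$
If $a_t\le a^*$, then (29) gives
$$a_{t+1}\le a_t+\eta'W(a_t)(1-\omega+\omega\varrho)(a^*-a_t)\le a^*.$$
Hence $a_T\le a^*$.

Condition on inputs with $\hat\pi\ge\frac13$ on all machines. The variable $\kappa\omega=(n\hat\pi)^{-1}\sum_{i\in J}y_i$ has mean $b$. Its variance is at most $9/n$, because the variables $y_i\mathbf 1_{\{i\in J\}}$ have nonpositive covariances. By Chebyshev's inequality, its average over machines exceeds $b+6/\sqrt N$ with probability at most $\frac14$. Thus, with probability at least $\frac12$,
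$$
b-\bar a_T\ge\tfrac34b(1-\varrho)-6/\sqrt N.
$$
Since $1-\varrho\gtrsim\min\{1,(\kappa/h)^{2p}\}$, this proves (i).

*(iii)* Take $\pi=1/(8\nu)$, $A=\pi^{r-1/2}\le1$ and $y=Ax$. Then $\|\phi\|_{L^2}\le1$. A machine with no labeled input equal to $1$ returns zero, so $\mathbb E\bar a_T\le\kappa A\,n\pi=A/8$. With probability at least $\frac34$, we have $\bar a_T\le A/2$. The error is then at least $A\sqrt\pi/2=\pi^r/2$.

*(ii)* Let $\mathcal X=\{0,1,2\}$ have masses $(1-\pi)/2$, $(1-\pi)/2$ and $\pi$, where
$$
\pi=\big(8(1+Th)\big)^{-2/(3-2r)}\le\tfrac14.
$$
Define
$$
g_1=\tfrac12\big(\sqrt\pi\,\mathbf 1_{\{1\}}+\mathbf 1_{\{2\}}\big),\qquad g_2=\tfrac12\mathbf 1_{\{2\}},\qquad\varphi_k(x,x')=g_k(x)-g_k(x'),
$$
and let $K=\varphi_1\otimes\varphi_1+\varphi_2\otimes\varphi_2$. Then
$$
\|a_1\varphi_1+a_2\varphi_2\|_{L^2}^2\asymp\pi(a_1^2+a_2^2). \tag{30}
$$
The pairs $(1,0)$ and $(2,0)$ give the lower bound, and $\mathbb Eg_k^2\le\pi$ gives the upper bound. Both eigenvalues of $L$ are therefore of order $\pi$.

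With $A=\pi^{r-1/2}$, set $y=A(g_1-g_2)(x)$. Then $|y|\le\pi^r\le1$, $f_\rho=A\varphi_1-A\varphi_2$, and $\|\phi\|_{L^2}\lesssim1$.

Since $|\psi_h|\le h$, one step of (1) changes the coefficient of $\varphi_2$ by at most $h$ times the fraction of inputs equal to $2$. The coefficient $\bar a_2$ of $\varphi_2$ in $\bar f_T$ thus satisfies $\mathbb E|\bar a_2|\le Th\pi\le A/8$. With probability at least $\frac34$, we have $|\bar a_2|\le A/2$. By (30), the error is then $\gtrsim A\sqrt\pi=\pi^r$. □

For the algorithm (2), the bandwidth must therefore grow linearly with the ratio of inputs to labels, and for regular windows linear growth is enough. Rough targets impose a second requirement, because a bounded gradient limits how far the iterates can move in $T$ steps. We have not determined whether the logarithmic factors in (7) and (10) are needed, whether the factor $\tau\sqrt\kappa$ is needed for nonregular windows, or whether the exponent $\alpha$ is sharp outside $\frac12\le r\le1$.

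## Appendix A. Proof of Lemma 3

Let $\mathcal C=[-\kappa M,\kappa M]^\nu$. For $v\in\mathcal C$, let $f_t(v)$ be the iterate (23) with $\tilde y$ replaced by $v$. We write $v^{(i)}$ for an arbitrary point of $\mathcal C$ that differs from $v$ only in coordinate $i$.

**Lemma A1.** *Suppose that $\chi$ satisfies (22), which includes $\chi=0$. Put $\Delta_{i,t}=f_t(v^{(i)})-f_t(v)$. If $c_0$ is small and $C_1$ is large, then for $t\le T$ and $z\in\mathcal X^2$,*
$$
\max_i\|\Delta_{i,t}\|_\lambda\lesssim\frac{\sqrt T}n,\qquad\frac1\nu\sum_i\|\Delta_{i,t}\|_\lambda^2\lesssim\frac{T^\beta}{n^2},\qquad\frac1\nu\sum_i\Delta_{i,t}(z)^2\lesssim\frac T{n^2}. \tag{A1}
$$

**Proof.** The array $U_i=\nabla(v^{(i)}-v)$ is supported on row $i$ and column $i$, with entries $O(\kappa)$. Let $u_k$ be the residuals for $v$. Subtracting the two recursions gives
$$
\Delta_{i,t}=\mathcal T_t(U_i)+\mathcal T_t(E_i')+\mathcal T_t(E_i''), \tag{A2}
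$$
where
$$
E'_{i,k}=\chi(u_k+U_i-R\Delta_{i,k})-\chi(u_k-R\Delta_{i,k}),\qquad E''_{i,k}=\chi(u_k-R\Delta_{i,k})-\chi(u_k).
$$
By (22),
$$
|E'_{i,k}|\lesssim\frac{|U_i|}\tau,\qquad|E''_{i,k}|\lesssim\frac{c_0}\tau|R\Delta_{i,k}|,\qquad|E''_{i,k}+\chi'(u_k)R\Delta_{i,k}|\lesssim\frac{(R\Delta_{i,k})^2}h. \tag{A3}
$$

Every array $A$ with $|A|\le|U_i|$ satisfies
$$|A|_-\lesssim b_i:=\frac1{n\nu}\sum_j\big(\|\Phi_{ij}\|_K+\|\Phi_{ji}\|_K\big).$$
Hence (16) gives $\max_t\|\Delta_{i,t}\|_\lambda\le Cb_i+Cc_0\max_t\|\Delta_{i,t}\|_\lambda$. For small $c_0$, it follows that $\|\Delta_{i,t}\|_\lambda\lesssim b_i$. The first two bounds in (A1) now follow from $\|\Phi_z\|_K\le\sqrt T$ and (15).

For the third bound, define
$$
V=\max_{t\le T}\ \sup\Big\{\Big\|\frac1\nu\sum_is_i\Delta_{i,t}\Big\|_\lambda:\ \frac1\nu\sum_is_i^2\le1\Big\}.
$$
By duality, $\nu^{-1}\sum_i\Delta_{i,t}(z)^2\le TV^2$. It therefore suffices to show that $V\lesssim1/n$.

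Apply $\nu^{-1}\sum_is_i$ to (A2). If $|A_i|\le|U_i|$ for all $i$, then the $(i,j)$ entry of $\nu^{-1}\sum_ks_kA_k$ is $O((|s_i|+|s_j|)/n)$. The first two terms of (A2) thus contribute $O(1/n)$.

Split the last term of (A2) using the third bound in (A3). Its linear part contributes $O(c_0V)$, because $\chi'(u_k)$ does not depend on $i$. For its quadratic part, the Cauchy–Schwarz inequality gives
$$
\Big(\frac1\nu\sum_i|s_i|\Delta_{i,k}(z)^2\Big)^2\le TV^2\cdot\frac1\nu\sum_is_i^2\Delta_{i,k}(z)^2.
$$
Average over the sample pairs $z$. The result is at most $TV^2\max_i\|R\Delta_{i,k}\|_\nu^2\lesssim V^2T^2/n^2$. Altogether,
$$
V\le\frac Cn+C\Big(c_0+\frac{\tau T}{nh}\Big)V.
$$
Since $T/n\le\kappa$, condition (8) gives $\tau T/(nh)\le1/C_1$. The last term can therefore be absorbed. □

The next lemma turns averaged bounds on one-coordinate changes into concentration. Conditions of this kind are familiar for Bernoulli and Poisson measures [16]. We give a direct proof for a fixed number of labels.

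**Lemma A2.** *Let $\kappa\ge2$, and let $H$ be a continuous map from $\mathcal C$ to a Hilbert space. Suppose that, for all $v$ and all choices of the $v^{(i)}$,*
$$
\max_i\|H(v^{(i)})-H(v)\|\le B,\qquad\frac1\nu\sum_i\|H(v^{(i)})-H(v)\|^2\le\varsigma^2.
$$
*Then $H(\tilde y)-\mathbb EH(\tilde y)$ is a sum of $n$ martingale differences, each of norm at most $4B$ and conditional second moment at most $8\varsigma^2$.*

**Proof.** Reveal the elements of $J$ in random order, together with their labels. Fix the first $k-1$ steps, and let $Q$ be the set of unrevealed positions. Draw a uniform $(n-k)$-subset $J'\subset Q$ and a uniform $i'\in Q\setminus J'$, all with fresh labels. Let $v$ contain the labels of the revealed positions and of $J'$, multiplied by $\kappa$, with zeros elsewhere.

Let $(i,y)$ be the outcome of step $k$, drawn independently of these auxiliary variables. Set coordinate $i$ of $v$ to $\kappa y$. If $i\in J'$, also insert the scaled label at $i'$. By symmetry on $Q\setminus\{i\}$, the resulting vector has the conditional law of $\tilde y$ after $k$ steps.

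The value of $H$ at this vector differs from $H(v)$ by at most two one-coordinate increments. In each increment, given the starting vector and $J'$, the position is uniform on at least $\nu-n\ge\nu/2$ indices. Each increment thus has norm at most $B$ and second moment at most $2\varsigma^2$.

The law of $v$ does not depend on $(i,y)$. The $k$th martingale difference is therefore obtained by averaging the sum of the two increments over the auxiliary variables and then centering it. Jensen's inequality gives both claims. □

**Proof of Lemma 3.** *Case II.* Apply Lemmas A1 and A2 to $H(v)=f_t(v)(z)$. Then (12) applies to $\xi_t(z)$ with $\sigma^2\lesssim T/n$ and $B\lesssim T/n$.

Next take $H(v)=f_T(v)$ with the norm $\|\cdot\|_\lambda$, and concatenate the martingales of the $m$ independent machines. Then (12) applies to $\bar\xi_T$ with $\sigma^2\lesssim T^\beta/N$ and $B\lesssim\sqrt T/N$. For $j\ge2$, we obtain
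$$
\|\xi_t(z)\|_{(j)}\lesssim\sqrt{\frac{jT}n}+\frac{jT}n,\qquad
\|\bar\xi_T\|_{(j)}\lesssim\sqrt j\,T^{-r}+\frac{j\sqrt T}N,\qquad
\|\bar\xi_T\|_{(2)}\lesssim T^{-r}. \tag{A4}
$$
Taking $j=P\ge2$ in (12), and using $T/n\le\kappa/\tau^2$, also gives
$$
\mathbb E|\xi_t(z)|^P\lesssim(T/n)^{P/2}+(T/n)^{P-1}\lesssim\kappa^{2p}\tau^{-P}.
$$
Each position is labeled with probability $1/\kappa$, so $\mathbb E|\zeta_{ij}|^P\lesssim\kappa^{2p}$. This proves the last two bounds in (25), including the improvement for regular windows.

*Case I.* Let $e_i$ be the $i$th coordinate vector and put $a_i=\kappa\mathcal T_t(\nabla e_i)$. These functions satisfy (A1), by Lemma A1 with $\chi=0$. We have
$$
\xi_t=\Big(\sum_{i\in J}y_ia_i-\frac n\nu\sum_{i\le\nu}y_ia_i\Big)+\frac1\kappa\sum_{i\le\nu}\big(y_i-g_\rho(x_i)\big)a_i.
$$
The second part is a sum of independent centered terms. Given all the $y_i$, the first part is a centered sum sampled without replacement.

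By Hoeffding's comparison theorem, the expectation of a continuous convex function of such a sum can only increase when sampling is done with replacement ([14, Theorem 4]; see also [17] for nonscalar sums). Apply this comparison one machine at a time, and then use (12). The values of $\sigma$ and $B$ have the same orders as in Case II, so (A4) holds again.

*Conclusion.* In both cases, the first bound in (A4) with $j=4\ell$ gives $\|R\xi_t\|_\infty\lesssim\kappa/\tau$ outside negligible events.

If $r+\beta\ge\frac12$, then $\sqrt T/N\lesssim T^{-r}$, and we use the second bound in (A4) with $j=\log(8/\delta)$. Otherwise, we use the third bound and Chebyshev's inequality. Either way, $\|\bar\xi_T\|_{L^2}\lesssim T^{-r}\Gamma_\delta$ outside an event of probability $\delta/8$.

It remains to check the last two bounds in (25) in Case I. At most $n$ coordinates of $\tilde y$ are nonzero, so $\|\zeta\|_\nu\lesssim\sqrt\kappa$. By (16), also $\|R\xi_t\|_\nu\lesssim\sqrt\kappa$. Both arrays have entries $O(\kappa)$, and hence
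$$
\big\||\zeta|^P\big\|_\nu+\big\||R\xi_t|^P\big\|_\nu\lesssim\kappa^{2p+1/2}\lesssim h^{2p}\theta.
$$
If the window is regular, then $\kappa<2$ in this case, and $\||R\xi_t|^P\|_\nu\le\|R\xi_t\|_\infty^P\lesssim\tau^{-P}$. □
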